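# The Effective Sample Size of Dependent Tasks Is Set by the Degree, Not the Chromatic Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic generalization bounds, including the PAC-Bayesian meta-learning bound of Guan and Lu, treat $K$ dependent and non-identically distributed examples as $K/\chi^*$ i.i.d. ones, where $\chi^*$ is the fractional chromatic number of the dependence graph. These bounds extend particular proofs, and leave open what such a sample is worth for an arbitrary learning problem. We show that the answer is $K/\Delta$, where $\Delta$ is the degree of the graph. First, for any bounded loss on a compact hypothesis space, every i.i.d. learning rate, fast or slow, transfers to dependent data at a cost of $\Delta$ times a logarithm in sample size. Second, on every regular graph this cost is necessary up to a logarithm, whatever the chromatic number. For irregular graphs the same holds once a small fraction of the vertices is deleted. The gap between degree and chromatic number can destroy learnability. We give a partial concept class of VC dimension at most three on which no learner beats a coin flip, given two arbitrarily large datasets that are each i.i.d. but depend on one another.

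## 1. Introduction

Multi-task learning and meta-learning pool data from several tasks in order to learn something that the tasks share (Baxter, 2000). The pooled sample is not identically distributed, because the tasks differ. Often it is not independent either, because tasks are built from the same users, sensors or images. A theory of these methods must say how much of i.i.d. learning survives both departures.

Guan & Lu (2022) gave an answer for PAC-Bayesian bounds. With a comparison inequality of Berend & Tassa (2010), they showed that unequal distributions cost nothing in the kl-bound and the Catoni-bound. With the fractional covers of Janson (2004), they showed that dependence divides the sample size in the kl-bound by $\chi^*$. This suggests a general principle: whatever can be learned from $K/\chi^*$ i.i.d. examples can be learned from $K$ dependent ones. The principle holds when all examples have the same law, since one can keep an independent set. It also holds for rates proved by the usual uniform convergence arguments.

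However, many problems are learnable without uniform convergence (Shalev-Shwartz et al., 2010; Alon et al., 2021). We therefore ask for the exchange rate between dependent and i.i.d. examples that is valid for all problems. It turns out that the chromatic principle is false, and that the correct rate is the degree.

This paper makes four contributions.

(1) We convert any i.i.d. learner into a learner for dependent, non-identically distributed data. If $k$ i.i.d. examples give excess risk $b\le1/2$, then $O(k(\Delta+1)\ln(1/b))$ dependent examples give excess risk $12b$. The conversion also yields a high-probability bound of Catoni type (Theorem 1).

(2) We give a PAC learnable classification problem that cannot be learned from two dependent tasks, although $\chi^*=2$ (Theorem 2).

(3) For every $\Delta$-regular graph, we construct a problem that is learnable to any fixed accuracy from $O((K/\Delta)\ln(\mathrm e\Delta))$ i.i.d. examples, but not from $K$ examples with that dependence graph (Theorem 3).

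(4) We deduce nearly matching bounds on the effective sample size of every graph (Theorem 4). For dependent tasks, it is governed by the number of tasks and grows at most logarithmically with the sample size per task.

## 2. Related Work

**Learning from Graph-Dependent Data.** Janson's decomposition into independent sets underlies the Rademacher bounds of Usunier et al. (2005) and the PAC-Bayesian bounds of Ralaivola et al. (2010). Abélès et al. (2025) allow dependence that decays with graph distance. The maximum degree appears in the stability bounds of Zhang et al. (2019), and Zhang & Amini (2022) survey the area. Other dependence models are treated by Dagan et al. (2019), Dawid & Tewari (2020) and the recent preprint arXiv:2612.24970. These results assume a complexity bound, a compression scheme or a stability property. Our upper bound assumes only that an i.i.d. learner exists, and our lower bounds apply to all learners.

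**General Learning Theory.** Shalev-Shwartz et al. (2010) characterized learnability by stability. Their main converse lemma shows, with a polynomial loss in rate, that learnability makes the minimal empirical risk converge to the optimal risk. Our Lemma 1 is a quantitative form of that statement. Koren et al. (2022) used such a statement in convex optimization to separate the error on seen and unseen examples, and Proposition 1 follows their idea. Generic resampling reductions lose a factor $1/b$ in sample size (Asilis et al., 2024; Dughmi et al., 2024). Garg et al. (2023) study distribution testing from independent, non-identical samples.

**PAC-Bayesian Meta-Learning Theory.** Pentina & Lampert (2014) introduced hyper-posteriors, and later considered dependent tasks and changing environments (Pentina & Lampert, 2015). The closest work is Guan & Lu (2022), which allows examples from different tasks to be dependent. Table 1 compares the resulting rates.

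*Table 1. Excess risk from $K$ dependent examples with $\Delta\ge1$, omitting logarithms. Here $d$ is the complexity parameter in the i.i.d. rate.*

| Bound | Applies to | I.i.d. rate $\sqrt{d/k}$ | I.i.d. rate $d/k$ |
|---|---|---|---|
| Chromatic bounds | rates with a uniform convergence or PAC-Bayesian proof | $\sqrt{d\chi^*/K}$ | $d\chi^*/K$ |
| Plain resampling, Eq. (2) | every problem | $(d\Delta/K)^{1/3}$ | $\sqrt{d\Delta/K}$ |
| Theorem 1 | every problem | $\sqrt{d\Delta/K}$ | $d\Delta/K$ |

## 3. Preliminary

A *problem* consists of a sample space $\mathcal Z$, a hypothesis space $\mathcal H$ and a loss $l:\mathcal H\times\mathcal Z\to[0,1]$. We assume that $\mathcal H$ is compact and metrizable and that each $l(\cdot,z)$ is lower semicontinuous. This places no restriction on statistical complexity, since it includes all finite $\mathcal H$. Maps whose expectations we take are assumed measurable. The letters $c_0,C_0$ denote positive universal constants.

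### 3.1. Learning from I.I.D. Samples

A learner maps a sample to a posterior $Q$, that is, a distribution on $\mathcal H$. Write
$$l(Q,z)=\mathbf E_{h\sim Q}\,l(h,z),\qquad er(Q,D)=\mathbf E_{z\sim D}\,l(Q,z),\qquad \mathrm{opt}(D)=\inf_{h}er(h,D).$$
We identify a sample $S$ with its empirical distribution, so $\mathrm{opt}(S)$ is the minimal empirical risk. The function $\mathrm{opt}$ is concave.

**Definition 1** *(Learnability) Let $a,b\ge0$. A problem is $(k,a,b)$-learnable if some learner $\mathcal A$ satisfies, for every finitely supported $D$,*
$$\mathbf E_{S\sim D^k}\,er(\mathcal A(S),D)\le(1+a)\,\mathrm{opt}(D)+b.\tag{1}$$

The case $a=0$ is an excess risk bound. The case $a>0$ covers fast-rate bounds of Catoni type. For given $a,b$ we use the increasing affine maps
$$\Lambda_j(x)=x+j(ax+b).$$

### 3.2. Learning from Dependent Samples

Let $S=(z_1,\dots,z_K)$ have marginal laws $D_1,\dots,D_K$. The goal is a single posterior with small risk on $\bar D=\frac1K\sum_iD_i$. Let $\Gamma$ be a graph on $[K]=\{1,\dots,K\}$, known to the learner. We write $\mathsf N[i]$ and $\mathsf N[T]$ for closed neighborhoods.

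**Definition 2** *(Dependence Graph) $\Gamma$ is a weak dependence graph of $S$ if each $z_i$ is independent of $(z_j)_{j\notin\mathsf N[i]}$. It is a strong dependence graph if $(z_i)_{i\in A}$ and $(z_i)_{i\in B}$ are independent whenever $A,B$ are disjoint and no edge joins them.*

Strong implies weak. We prove upper bounds under the weak condition and lower bounds under the strong one. Either condition makes the examples in an independent set of $\Gamma$ mutually independent, which is the property that chromatic proofs use. For an arbitrary sample, let $\beta_i$ be the total variation distance between the joint law of $z_i$ and $(z_j)_{j\notin\mathsf N[i]}$ and the product of their laws. Put $\beta=\frac1K\sum_i\beta_i$, so that $\beta=0$ for a weak dependence graph.

There is an easy general reduction when $a=0$. Run $\mathcal A$ on $k$ examples drawn with replacement from $S$. Its expected empirical risk is at most $\mathrm{opt}(S)+b$. If $\Gamma$ has maximum degree $\Delta$, a random vertex lies in the closed neighborhood of the training vertices with probability at most $k(\Delta+1)/K$. For $\beta=0$ this gives
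$$\mathbf E\,er(Q,\bar D)\le\mathrm{opt}(\bar D)+b+k(\Delta+1)/K.\tag{2}$$
The last term spoils the rate, as Table 1 shows.

## 4. Theoretical Results

We first give the upper bound, then two lower bounds, and then the consequences for meta-learning. Complete proofs are in the Appendix.

### 4.1. Fast-Rate Bounds for Learning with Dependent Samples

**Theorem 1** *Let the problem be $(k,a,b)$-learnable, let $\Gamma$ have maximum degree $\Delta$, and let $w\ge1$ be an integer with $K\ge10^4kw(\Delta+1)$. Put $N=\lfloor K/(50w(\Delta+1))\rfloor$. There is a learner $\widehat Q$ with the following properties.*

*(i) For every law of $S$,*
$$\mathbf E\,er(\widehat Q,\bar D)\le\Lambda_3\circ\Lambda_3\Big(\Lambda_5(\mathrm{opt}(\bar D))+8^{-w}+\beta\Big).$$
*In particular, if $a=0$, the expected excess risk is at most $11b+8^{-w}+\beta$.*

*(ii) If $\Gamma$ is a weak dependence graph of $S$, then for any $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
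$$er(\widehat Q,\bar D)\le\Lambda_3\circ\Lambda_3\left(\frac{\lambda\,\Lambda_5(\mathrm{opt}(S))+\ln(1/\delta)/N}{1-\mathrm e^{-\lambda}}+8^{-w}\right).$$

Part (ii) has the form of the Catoni-bound, with the i.i.d. rate $b$ in place of the KL-complexity. No prior is involved. The proof uses the following lemma, which says that in a learnable problem a random subsample is not much easier to fit than the whole.

**Lemma 1** *Let the problem be $(k,a,b)$-learnable, and let $\mu_1,\dots,\mu_n$ be finitely supported distributions with average $\bar\mu$. Let $\mu_B$ be the average of $N\ge200k$ of them, sampled uniformly with or without replacement. Then $\mathrm{opt}(\bar\mu)\le\Lambda_3(\mathbf E\,\mathrm{opt}(\mu_B))$.*

**Proof Sketch of Theorem 1.** We do not color the graph, because a color class may represent $\bar D$ badly. We sample vertices at a rate of order $1/\Delta$. The sampled graph has small components, which we pack into blocks of size $w$. We train on half of the blocks and test on the others. Averaging over this design gives, for each $i$, a posterior $Q_i$, and these posteriors are good for their own $D_i$ on average. It remains to merge them. We take
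$$\widehat Q\in\arg\min_Q\ \frac1K\sum_{i=1}^K\sup_{z\in\mathcal Z}\big[l(Q,z)-(1+3a)^2\,l(Q_i,z)\big].\tag{3}$$
Lemma 1 and the minimax theorem show that this minimum is small. ■

### 4.2. Two Dependent Tasks Can Destroy Learnability

Consider two datasets of size $m$, each i.i.d., with arbitrary dependence between them. This is Example 1 of Guan & Lu (2022) with two tasks. The dependence graph is complete bipartite, so $K/\chi^*=m$ while $K/\Delta=2$.

A *partial concept* assigns labels $\pm1$ to some instances and leaves the others undefined. A class shatters a set if it realizes all $\pm1$ labelings of that set. A partial class of VC dimension $d$ can be learned from $k$ realizable i.i.d. examples with expected error at most $d/(k+1)$, by a predictor that need not lie in the class (Haussler et al., 1994; Alon et al., 2021).

**Theorem 2** *There is a partial concept class of VC dimension at most $3$ with the following property. For every $m$ and every learner, there are distributions $D_+,D_-$ realized by one concept, and a coupling of $S_+\sim D_+^m$ and $S_-\sim D_-^m$, such that the expected classification error on $(D_++D_-)/2$ is at least $1/2-1/m$. The learner may output any randomized classifier.*

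If the two datasets were independent, one could simulate $m$ i.i.d. examples from their mixture and obtain error $3/(m+1)$. So the failure is caused by the dependence. In the construction, the datasets are the rows and the columns of one random matrix.

### 4.3. Lower Bound for Every Dependence Graph

Theorem 2 uses one special graph. The next result shows that the degree is an obstruction on all graphs, including bipartite graphs of large girth. It holds within the setting of Theorem 1.

**Theorem 3** *Let $\Gamma$ have $K$ vertices, maximum degree at most $\Delta\in[1,K]$, and $\rho K\Delta$ edges. For every $\eta\in(0,1)$ there is a problem with finite $\mathcal Z$ and $\mathcal H$ such that:*

*(i) it is $(k,0,\eta)$-learnable for some $k\le C_0\,\eta^{-5}(K/\Delta)\ln(\mathrm e\Delta)$;*

*(ii) for every learner $Q$, there is a sample with strong dependence graph $\Gamma$ such that $\mathrm{opt}(\bar D)=0$ and $\mathbf E\,er(Q,\bar D)\ge\rho-\eta$.*

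For a $\Delta$-regular graph, $\rho=1/2$.

**Proof Sketch.** We spread the optimal hypothesis over the examples by secret sharing (Ito et al., 1987), a device also used for learning lower bounds by Jafar et al. (2025). The dependent sample is arranged to reveal none of the secret. The difficulty is to keep the problem learnable under all distributions, including the uniform distribution on that very sample. This requires further hypotheses, which must be learnable in turn. We build them along a tree, using graph containers, and show that none of them is good on fresh data. ■

To combine the two bounds, define the *effective sample size* $k_\varepsilon(\Gamma)$ as follows. It is the largest $k$ such that every $(k,0,\varepsilon/24)$-learnable problem has a learner with expected excess risk at most $\varepsilon$ on all samples with dependence graph $\Gamma$. It is $0$ if no such $k$ exists. Let $\Delta_x$ be the smallest maximum degree obtainable by deleting at most $xK$ vertices.

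**Theorem 4** *For every graph $\Gamma$, every $\varepsilon\in(0,1/8]$, and either notion of dependence graph,*
$$\left\lfloor\frac{c_0K}{(\Delta_{\varepsilon/2}+1)\ln(1/\varepsilon)}\right\rfloor\le k_\varepsilon(\Gamma)\le\frac{C_0K\ln(\mathrm e\Delta_{4\varepsilon})}{\varepsilon^5\,\Delta_{4\varepsilon}},$$
*where the upper bound assumes $\Delta_{4\varepsilon}\ge1$. If $\Gamma$ is $\Delta$-regular with $\Delta\ge1$, both bounds hold with $\Delta$ in place of $\Delta_{\varepsilon/2}$ and $\Delta_{4\varepsilon}$.*

### 4.4. Consequences for Meta-Learning

**Task level.** Take $n$ tasks with $m$ examples each. Suppose that each task interacts with $d\ge1$ others, and join all pairs of examples from interacting tasks. This graph is $dm$-regular and has $\chi^*\le d+1$. Chromatic bounds credit the sample with at least $nm/(d+1)$ examples. At fixed accuracy, Theorem 4 places its effective size between orders $n/d$ and $(n/d)\ln(\mathrm edm)$. Hence, when a shared hypothesis is learned, the gain from large $m$ does not follow from the graph and learnability alone. It needs an additional property, such as a small KL-complexity.

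**Environment level.** Fix a base learner $Q(S,P)$ and a set of priors $P$. Regard a prior as a hypothesis, a pair $(S,z)$ of a training set and a query as an example, and $l(Q(S,P),z)$ as the loss. A posterior is then a hyper-posterior, and its risk is the transfer risk. Theorem 1(i) gives the following.

**Corollary 1** *Suppose that this problem satisfies the assumptions of Section 3 and is $(k,0,b)$-learnable. Let the $i$-th observed pair come from an environment $\tau_i$, and let the $n$ pairs have a weak dependence graph of maximum degree $d$. If $n\ge10^4kw(d+1)$, then some meta-learner has expected excess transfer risk at most $11b+8^{-w}$ in the environment $\frac1n\sum_i\tau_i$.*

## 5. Conclusions

The chromatic number measures what dependence costs in a concentration inequality. For learning in general, with non-identical marginals, the cost is the degree. Every i.i.d. rate transfers at effective sample size $K/\Delta$, and no regular graph allows more, up to logarithms.

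We have not removed the factor $\ln(1/b)$ from the upper bound or the factor $\ln\Delta$ from the lower bound, and the dependence on $\varepsilon$ in Theorem 4 is not matched. The reduction needs to know the graph, and we make no claim about its computational efficiency.

# APPENDIX

## A. Auxiliary Results

**Lemma 2** *(Fan, 1953) Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $f:X\times Y\to\mathbb R$ is affine in each argument and lower semicontinuous in the first, then $\min_x\sup_yf=\sup_y\min_xf$.*

The next lemma is the standard compression argument (Littlestone & Warmuth, 1986).

**Lemma 3** *Let a fixed map take at most $s$ examples and one of $M$ messages, and return a hypothesis. Suppose that for every finite sample $S$ and every $h$, some examples from $S$ and some message yield $h'$ with $l(h',z)\le l(h,z)+\sigma$ for all $z\in S$. Then for $k\ge s$ the problem is $(k,0,b)$-learnable with*
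$$b=\sigma+\frac sk+\sqrt{\frac{\ln M+s\ln(\mathrm ek/s)}{2k}}.$$

*Proof.* Minimize the empirical risk over the at most $M(\mathrm ek/s)^s$ candidates. The minimum is at most $\mathrm{opt}(S)+\sigma$, and $\mathbf E\,\mathrm{opt}(S)\le\mathrm{opt}(D)$. For a candidate $h'$ built from an index set $J$, the risk exceeds the empirical risk by at most $s/k+X$, where $X=\frac1k\sum_{i\notin J}(er(h',D)-l(h',z_i))$. Conditioning on $(z_i)_{i\in J}$, Hoeffding's lemma gives $\mathbf E\,\mathrm e^{tX}\le\mathrm e^{t^2/(8k)}$. The sub-Gaussian maximal inequality finishes the proof. ■

**Pólya's urn.** Let $\pi$ be uniform on the probability simplex in $\mathbb R^N$. Draw $s$ indices i.i.d. from $\pi$, and let $c=(c_j)$ be their counts. Then $c$ is uniform on the *compositions* of $s$, meaning the nonnegative integer vectors with sum $s$. Given the draws, $\pi_j$ has mean $(1+c_j)/(N+s)$. By exchangeability, keeping $k$ of the $s$ units of a uniform composition at random gives a uniform composition of $k$.

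**Splitting a secret.** To *split* a finitely valued random variable among a nonempty finite set $T$, identify its support with a cyclic group. Give the members of $T$ shares that are uniform subject to summing to the secret. Every split uses fresh randomness. All shares together determine the secret. Any proper subset of them consists of independent uniform elements, independent of the secret and of everything generated earlier.

## B. Proof of the Fast-Rate Bounds for Dependent Samples

### B.1. Proof of Lemma 1

*Step 1: i.i.d. points.* Let $D$ be finitely supported and let $z_1,\dots,z_N$ be i.i.d. from $D$. We show that
$$\mathrm{opt}(D)\le\Lambda_3\Big(\mathbf E\,\mathrm{opt}\big(\tfrac1N\textstyle\sum_j\delta_{z_j}\big)\Big).\tag{4}$$
Extend $\mathrm{opt}$ to finitely supported signed measures by the same infimum. It remains concave. For $x\in[0,\infty)^N$ define
$$\Psi(x)=\mathbf E\,\mathrm{opt}\Big(D+\sum_jx_j(\delta_{z_j}-D)\Big).$$
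Then $\Psi$ is concave and $\Psi(0)=\mathrm{opt}(D)$. Jensen's inequality in $z_j$ shows that $\Psi$, as a function of $x_j$ alone, is maximal at $0$. Hence $\Psi$ is nonincreasing in each coordinate.

Let $\pi$ be uniform on the simplex and independent of the $z_j$. Put $\mu=\sum_j\pi_j\delta_{z_j}$, as in the Bayesian bootstrap (Rubin, 1981). Draw $k$ indices from $\pi$, with counts $c$, and let $Q$ be the output of $\mathcal A$ on the corresponding examples. By (1),
$$\mathbf E\,er(Q,\mu)\le(1+a)\mathbf E\Psi(\pi)+b.\tag{5}$$
Condition on the drawn indices and examples. The undrawn $z_j$ still have law $D$. So the conditional mean of $\mu$ is $D+\sum_jx_j(\delta_{z_j}-D)$, where
$$x_j=\mathbf 1[c_j\ge1]\,\frac{1+c_j}{N+k}\le\frac{2c_j}N.$$
Since $c$ is independent of the $z_j$, monotonicity and concavity give
$$\mathbf E\,er(Q,\mu)\ge\mathbf E\Psi(2c/N)\ge\tfrac13\mathrm{opt}(D)+\tfrac23\mathbf E\Psi(3c/N).\tag{6}$$

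We claim that a uniform composition $c$ of $k$ can be coupled with a uniform point $\pi'$ of the simplex so that $\mathbf E[\pi'_j\mid c]\ge3c_j/N$ for all $j$. Given the claim,
$$\mathbf E\Psi(3c/N)\ge\mathbf E\Psi(\mathbf E[\pi'\mid c])\ge\mathbf E\Psi(\pi).$$
Together with (5) and (6), this yields $\mathrm{opt}(D)\le\Lambda_3(\mathbf E\Psi(\pi))$. Finally, $\mathbf E\Psi(\pi)\le\Psi(1/N,\dots,1/N)$, which proves (4).

*Step 2: the coupling.* Set $c'_j=\lfloor N\pi'_j/4\rfloor$ and $s=\sum_jc'_j$. The regions of the simplex belonging to different $c'$ with the same sum are translates of one another. So, given $s$, the vector $c'$ is a uniform composition. If $s\ge k$, obtain $c$ by keeping $k$ units at random. Otherwise draw $c$ afresh. Then $c$ is uniform and independent of $s$, and
$$\mathbf E[\pi'_j\mid c]\ge(4c_j/N)\Pr(s\ge k).$$
It remains to show that $\Pr(s\ge k)\ge3/4$. We have $s\ge X:=|\{j:\pi'_j\ge4/N\}|$, and
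$$u:=\mathbf EX=N(1-4/N)^{N-1}\ge N/60\ge3k.$$
Two of the events counted by $X$ occur together with probability $(1-8/N)^{N-1}\le(1-4/N)^{2(N-1)}$, so $\mathrm{Var}\,X\le u$. As $u\ge3$, Cantelli's inequality gives
$$\Pr(X\le k-1)\le\frac u{u+(2u/3+1)^2}\le\frac14.$$

*Step 3: mixtures.* For sampling with replacement, draw one point from each selected $\mu_i$. These points are i.i.d. from $\bar\mu$, and their empirical distribution has conditional mean $\mu_B$. Apply (4) and concavity.

For sampling without replacement, first draw $N$ indices with replacement. Complete the set of distinct indices uniformly to a set $B$ of size $N$. By symmetry, $B$ is uniform, and given $B$ the with-replacement average has mean $\mu_B$. Apply concavity again. ■

### B.2. Random Blocks

The hypothesis of Theorem 1 gives $N\ge200k$. Put $M=2Nw$, so that $M(\Delta+1)/K\le1/25$. Draw vertices $I_1,\dots,I_M$ independently and uniformly, and independently of the data. Two distinct *positions* $j,j'\in[M]$ *conflict* if $I_{j'}\in\mathsf N[I_j]$. Given a partition of the positions into blocks, call a position *good* if it conflicts with no position in another block.

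**Lemma 4** *There is a partition into $2N$ blocks of size $w$, depending only on $I$, for which the expected fraction of positions that are not good is at most $8^{-w}$.*

*Proof.* A position whose component in the conflict graph has more than $w$ elements lies in a tree on $w+1$ positions. Each fixed such tree is present with probability at most $((\Delta+1)/K)^w$. By Cayley's formula, the event has probability at most
$$\binom{M-1}{w}(w+1)^{w-1}\Big(\frac{\Delta+1}K\Big)^w\le(\mathrm e/25)^w\le9^{-w}.$$

Suppose that more than $M/2$ positions are not isolated. Then more than $M/4$ conflict with an earlier position, or more than $M/4$ conflict with a later one. Any $j$ specified positions all conflict with earlier ones with probability at most $25^{-j}$, and likewise for later ones. With $j=\lceil M/4\rceil\ge100w$, this event has probability at most
$$2\binom Mj25^{-j}\le2(4\mathrm e/25)^j\le2^{1-100w}.$$
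When it occurs, partition arbitrarily.

Otherwise, the components with sizes in $[2,w]$ have total size at most $Nw$. Place them one after another, opening a new block whenever the next component does not fit. Any two consecutive blocks hold more than $w$ positions, so at most $2N$ blocks are used. Fill the remaining places arbitrarily. All positions in components of size at most $w$ are good. Finally, $9^{-w}+2^{1-100w}\le8^{-w}$. ■

### B.3. The Learner

Draw $k$ positions independently and uniformly from $[M]$. Complete the set of blocks that they touch uniformly to a set $A$ of $N$ *training blocks*. The other $N$ blocks form the set $B$ of *test blocks*. Since the blocks have equal size, $A$ is uniform given $I$.

Let $\omega$ denote all these choices, including $I$. Let $Q_\omega$ be the output of $\mathcal A$ on the examples at the $k$ drawn positions. Pick a uniform position in the test blocks, and let $i^*$ be its vertex. Given $I$, this position is uniform on $[M]$, so $i^*$ is uniform on $[K]$. Define the finite mixtures
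$$Q_i=\mathbf E[Q_\omega\mid i^*=i],$$
and define $\widehat Q$ by (3). In the next two propositions the sample $S$ is fixed.

**Proposition 1** $\ \frac1K\sum_il(Q_i,z_i)\le\Lambda_5(\mathrm{opt}(S))$.

*Proof.* Condition on $I$. Let $\nu,\nu_A,\nu_B$ be the empirical distributions on all blocks, on $A$ and on $B$. Put $x=\mathrm{opt}(\nu)$ and $y=ax+b$.

The input of $\mathcal A$ is i.i.d. from $\nu$, so $\mathbf E\,er(Q_\omega,\nu)\le x+y$. Apply Lemma 1 to the empirical distributions of the blocks. Since $\mathbf E\,\mathrm{opt}(\nu_A)\le x$, it gives
$$\mathbf E\,er(Q_\omega,\nu_A)\ge\mathbf E\,\mathrm{opt}(\nu_A)\ge x-3y.$$
As $\nu_B=2\nu-\nu_A$, we obtain $\mathbf E\,er(Q_\omega,\nu_B)\le x+5y=\Lambda_5(x)$. Now average over $I$. The left side becomes $\frac1K\sum_il(Q_i,z_i)$, and $\mathbf E\,\mathrm{opt}(\nu)\le\mathrm{opt}(S)$. ■

**Proposition 2** *For all distributions $D_1,\dots,D_K$,*
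$$er(\widehat Q,\bar D)\le\Lambda_3\circ\Lambda_3\Big(\frac1K\sum_ier(Q_i,D_i)\Big).$$

*Proof.* Write $\Lambda_3\circ\Lambda_3(x)=\alpha x+\gamma$, where $\alpha=(1+3a)^2$. Let $\mu_1,\dots,\mu_K$ be finitely supported. Let $\mu_I$ be the average of $\mu_{I_j}$ over all positions, and $\mu_B$ the average over test positions. Apply Lemma 1 with replacement to pass from $\bar\mu$ to $\mu_I$. Then apply it without replacement, to the blocks, to pass from $\mu_I$ to $\mu_B$. This gives
$$\mathrm{opt}(\bar\mu)\le\alpha\,\mathbf E\,\mathrm{opt}(\mu_B)+\gamma\le\alpha\,\mathbf E\,er(Q_\omega,\mu_B)+\gamma=\frac\alpha K\sum_ier(Q_i,\mu_i)+\gamma.\tag{7}$$
Consider
$$f(Q,(\mu_i))=\frac1K\sum_i\big[er(Q,\mu_i)-\alpha\,er(Q_i,\mu_i)\big].$$
The posteriors form a weakly compact convex set, on which $f$ is lower semicontinuous. By (7), $\sup_\mu\min_Qf\le\gamma$. By Lemma 2, the minimum in (3) is attained and is at most $\gamma$. Integrating the $i$-th bracket in (3) against $D_i$ proves the claim. ■

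### B.4. Proof of Theorem 1

Number the positions in each block from $1$ to $w$. For $s\in[w]$, let $V_{\omega,s}$ be the set of vertices at good test positions numbered $s$. These positions lie in different test blocks. So their vertices are distinct, pairwise non-adjacent, and outside the closed neighborhood of the training vertices. Define
$$R_{\omega,s}=\frac1N\sum_{i\in V_{\omega,s}}er(Q_\omega,D_i),\qquad\widehat R_{\omega,s}=\frac1N\sum_{i\in V_{\omega,s}}l(Q_\omega,z_i).$$
Let $R$ and $\widehat R$ be their averages over $\omega$ and a uniform $s$. By Lemma 4 and Proposition 1, for every sample,
$$\frac1K\sum_ier(Q_i,D_i)\le R+8^{-w},\qquad\widehat R\le\Lambda_5(\mathrm{opt}(S)).\tag{8}$$

(i) For $i\in V_{\omega,s}$, the posterior $Q_\omega$ is a function of $(z_j)_{j\notin\mathsf N[i]}$. Hence $\mathbf E_S[er(Q_\omega,D_i)-l(Q_\omega,z_i)]\le\beta_i$. Since $i^*$ is uniform, $\mathbf E_SR\le\mathbf E_S\widehat R+\beta$. Combine this with (8), Proposition 2 and $\mathbf E\,\mathrm{opt}(S)\le\mathrm{opt}(\bar D)$.

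(ii) Fix $\omega$ and $s$. Apply the weak dependence condition to the vertices of $V_{\omega,s}$ one at a time. It shows that their examples are mutually independent and independent of the training examples. As in Catoni (2007), any $X\in[0,1]$ satisfies $\mathbf E\,\mathrm e^{-\lambda X}\le\exp(-(1-\mathrm e^{-\lambda})\mathbf EX)$. Therefore
$$\mathbf E_S\exp\Big(N\big[(1-\mathrm e^{-\lambda})R_{\omega,s}-\lambda\widehat R_{\omega,s}\big]\Big)\le1.$$
By Jensen's inequality the same holds for $R$ and $\widehat R$. By Markov's inequality, with probability at least $1-\delta$,
$$(1-\mathrm e^{-\lambda})R\le\lambda\widehat R+\ln(1/\delta)/N.$$
Combine this with (8) and Proposition 2. ■

## C. Proof of the Lower Bound for Two Dependent Tasks

**The class.** Fix $m$ and put $q=m^5$. A *word* is an element of $([q]\times\{\pm1\})^m$, that is, a list of $m$ signed symbols. Two words *meet* if they contain a common symbol, with any signs. A *quad* is a set of four words of which no two meet. An instance consists of a word $u$ together with one bit for each quad containing $u$.

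Given $\theta:[q]\to\{\pm1\}$, say that a word has label $y$ if each of its symbols $x$ carries the sign $y\theta(x)$. Other words have no label. A *table* assigns a bit $\sigma_F(u)$ to each quad $F$ and each $u\in F$. It is *valid* if, for every quad of labeled words, $\sum_{u\in F}\sigma_F(u)$ is odd exactly when two labels are $+1$ and two are $-1$.

Each $\theta$ and valid table define a concept. For every labeled word $u$, it gives the instance $(u,(\sigma_F(u))_{F\ni u})$ the label of $u$. It is undefined elsewhere. The class consists of all these concepts, for all $m$, on disjoint instance spaces.

**VC dimension.** Four shattered instances would have to belong to the same $m$. If two of their words meet, the product of their labels must equal the product of the signs at a common symbol. Otherwise the words form a quad. The parity can then be read from the four instances, and it excludes either the constant labelings or the balanced ones. So no four instances are shattered.

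**Hardness.** Draw $\theta$ uniformly, and then draw a valid table uniformly. Let $D_y$ draw $m$ uniform symbols and return the corresponding instance with label $y$. Draw an $m\times m$ matrix of independent uniform symbols. Form $S_+$ from its rows and $S_-$ from its columns. Given the concept, $S_y\sim D_y^m$.

Draw a uniform label $y$ and a fresh test instance from $D_y$. The $m^2+m$ symbols involved are distinct except with probability at most $2m^4/q=2/m$. Condition on these symbols, and suppose that they are distinct. Whatever $y$ is, the signs in the test word are uniform and independent of the training words.

Now condition also on $\theta$ and $y$. The bits for different quads are independent. If a quad is not contained in the $2m+1$ observed words, its observed bits are uniform. If it is contained in them, it cannot include both a row and a column, because these meet. It therefore includes three words with the same label, and its bits are uniform with even parity for either value of $y$.

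Thus the training data and the test instance are jointly independent of $y$. The error, averaged over the concept, is at least $\frac12(1-2/m)$. Some concept attains this bound, which proves Theorem 2. ■

## D. Proof of the Lower Bound for Every Dependence Graph

Set
$$L=\lceil2/\eta\rceil,\qquad g=\frac{\eta\Delta}{4L},\qquad r=\min\{K,\lceil3K/g\rceil\},\qquad q=\lceil4/\eta\rceil.$$
A *team* for a vertex set $P$ is a nonempty set $T\subseteq P$ that induces a connected subgraph and satisfies $P\subseteq\mathsf N[T]$.

### D.1. A Tree of Containers

The next lemma combines the graph container algorithm (Kleitman & Winston, 1982; Sapozhenko, 2001) with the usual way of connecting a dominating set (Duchet & Meyniel, 1982).

**Lemma 5** *Let $G$ be a graph on $U\subseteq[K]$. To each $X\subseteq U$ one can assign disjoint sets $F,P_1,\dots,P_s\subseteq U$, with $s\ge0$ and union $Y\supseteq X$, such that:*

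*(a) some $T\subseteq X$ with $|T|\le r$ contains a team for every $P_j$;*

*(b) at most $2gK$ edges have both ends in $Y$ without lying inside one $P_j$;*

*(c) at most $(\mathrm e\Delta)^{2r}$ different outcomes occur as $X$ varies.*

*Proof.* Neighborhoods are taken in $G$. Start with $T=T'=\emptyset$.

First, while some vertex of $X$ has at least $g$ neighbors outside $\mathsf N[T]$, add it to $T$. This takes at most $K/g$ steps.

Let $T_1,T_2,\dots$ be the components of $G[T]$, ordered by their smallest vertices. Give a vertex the *color* $j$, where $j$ is least such that the vertex lies in $\mathsf N[T_j]$. Vertices outside $\mathsf N[T]$ are uncolored.

Second, while two adjacent colored vertices of $X$ have different colors, add both to $T$ and recompute the colors. Each step reduces the number of components, so at the end $|T|\le3K/g$.

Call a colored vertex *excluded* if it is adjacent to a vertex of $T'$ with a different color. Third, while some colored vertex of $X$ has at least $g$ non-excluded neighbors of other colors, add it to $T'$. This takes at most $K/g$ steps. By the second phase, no vertex of $X$ is excluded.

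Call a non-excluded neighbor $x$ of $y$ *foreign to $y$* if $x$ is uncolored, or if $x$ and $y$ are both colored and their colors differ. Let $Y$ be the set of non-excluded vertices with fewer than $2g$ foreign neighbors. The first and third phases give $X\subseteq Y$. Let $F$ be the uncolored part of $Y$, and let $P_j$ be its part of color $j$.

Every vertex of $T_j$ has color $j$ and lies in $X$. So $T_j$ is a team for $P_j$, which proves (a). Every edge counted in (b) has one end foreign to the other, which proves (b). The outcome is determined by $(T,T')$, and both sets have size at most $r$. There are at most $(\mathrm eK/r)^{2r}\le(\mathrm e\Delta)^{2r}$ such pairs. ■

We now build a rooted tree of depth $L$. Each node $p$ has a set $C_p$ of *free* vertices and a family of disjoint *parts*, whose union $U_p$ is disjoint from $C_p$. The root has no free vertices and the single part $[K]$.

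For a node $p$ of depth less than $L$, apply Lemma 5 to the graph on $U_p$ formed by the edges of $\Gamma$ that lie inside a part. Each distinct outcome defines a child with free set $C_p\cup F$ and parts $P_1,\dots,P_s$. Each new part is connected in that graph, so it lies inside one part of $p$.

Consider the edges of $\Gamma$ within $C_p\cup U_p$ that do not lie inside a part. By (b), their number increases by at most $2gK$ from a node to its child. Hence $C_p$ spans at most $2gKL$ edges. Every other edge of $\Gamma$ has an end outside $C_p$, so $\rho K\Delta\le2gKL+\Delta(K-|C_p|)$. That is,
$$1-|C_p|/K\ge\rho-\eta/2\quad\text{for every node }p.\tag{9}$$

### D.2. The Dependent Identifiers

We define random arrays $W_p=(W_p(i))_{i\in U_p}$, working upwards from the leaves. At node $p$:

1. Draw the arrays $W_{p'}$ of the children $p'$ independently.
2. For every child $p'$, every part $P$ of $p'$, and every team $T$ for $P$, split the restriction $W_{p'}|_P$ among $T$.
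3. Give each $i\in U_p$ a fresh uniform *tag* in $[q]$.

The value $W_p(i)$ lists the tag of $i$, all shares given to $i$, and $W_{p'}(i)$ for every child with $i\in U_{p'}$.

**Proposition 3** *The restrictions of $W_p$ to the parts of $p$ are mutually independent, and $\Gamma[U_p]$ is a strong dependence graph of $W_p$.*

*Proof.* Use induction from the leaves, where only tags occur. A *piece* consists of one restriction $W_{p'}|_P$ and all its shares. By induction, the pieces and tags are mutually independent. Each piece is seen only by vertices of $P$, which lies in one part of $p$. This proves the first claim.

Let $A,B$ be disjoint with no edge between them. It suffices to show that their views of each piece are independent.

Suppose that some team for $P$ lies in $A\cup B$. It is connected, so it lies in one of the two sets, say $A$. Then $P\subseteq\mathsf N[A]$, so $B$ misses $P$ and sees nothing of the piece.

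Otherwise every split has a share outside $A\cup B$. The visible shares are then independent and uniform, and independent of $W_{p'}|_P$. The restrictions of $W_{p'}$ to $A\cap P$ and $B\cap P$ are independent by induction. ■

Write $W$ for the array at the root. An *identifier* is a pair $u=(i,x)$, where $x$ is a possible value of $W(i)$. We call $i$ its vertex. If $i\in U_p$, then $x$ contains a value of $W_p(i)$, which we denote by $u[p]$. A *configuration* is a set $\{(i,v(i)):i\in[K]\}$ with $v$ in the support of $W$. A set of identifiers is *inconsistent* if it lies in no configuration.

### D.3. The Problem

Define random functions $t_0,\dots,t_L$ on the identifiers. The values of $t_0$ are independent and uniform on $[q]$. For $j\ge1$, split the whole tuple $(t_0,\dots,t_{j-1})$ among each inconsistent set, and let $t_j(u)$ list the shares given to $u$.

An example is a tuple $(u,y_0,\dots,y_L)$, where $u$ is an identifier and $y_j$ is a possible value of $t_j(u)$. There are two kinds of hypotheses.

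- A *node hypothesis* is a pair $(p,v)$ with $v$ in the support of $W_p$. Its cost is $\mathrm{depth}(p)/L$. It covers an example with vertex $i$ if $i\in C_p$, or if $i\in U_p$ and $u[p]=v(i)$.
- A *key hypothesis* of level $j\in\{0,\dots,L\}$ is a possible value of $(t_0,\dots,t_j)$. Its cost is $1-j/L$. It covers an example if $y_s=t_s(u)$ for all $s\le j$.

The loss of a hypothesis equals its cost on the examples that it covers, and equals $1$ on all others.

### D.4. Proof of Theorem 3(i)

We verify the hypothesis of Lemma 3 with $s=r+1$ and $\sigma=1/L$. Fix a sample and a hypothesis $h$. If $h$ has cost $1$, any default hypothesis works. Otherwise it suffices to reconstruct a hypothesis that covers all sample points covered by $h$ and costs at most $1/L$ more.

*Case 1: $h=(p,v)$.* Let $X$ be the set of vertices in $U_p$ that occur among the covered sample points. Lemma 5 gives a child $p'$ with $C_p\cup X\subseteq C_{p'}\cup U_{p'}$, and a set $T\subseteq X$. Keep one covered example for each vertex of $T$, and send $p'$ as the message.

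The kept examples contain $v(i)$ for all $i\in T$. For every part of $p'$, they therefore contain all the shares of some team. Summing these shares recovers the value $v'$ of $W_{p'}$ contained in $v$. The hypothesis $(p',v')$ is as required.

*Case 2: $h$ is a key of level $j\ge1$, and the covered points include an inconsistent set of at most $r+1$ identifiers.* Keep covered examples with these identifiers, and send $j$. Their coordinates $y_j$ recover $(t_0,\dots,t_{j-1})$. This key covers everything that $h$ covers.

*Case 3: $h$ is a key, and every set of at most $r+1$ covered identifiers lies in a configuration.* Let $X$ be the set of vertices of the covered points. Apply Lemma 5 at the root to obtain $p'$ and $T$. Keep one covered example for each vertex of $T$, and decode $v'$ as in Case 1.

Take any covered point, with identifier $u$ and vertex $i$. Then $i\in C_{p'}\cup U_{p'}$. Together with the kept identifiers, $u$ lies in some configuration. The value of $W_{p'}$ in that configuration is determined by the kept shares, so it equals $v'$. Thus $u[p']=v'(i)$ if $i\in U_{p'}$. Hence $(p',v')$ covers the point, and its cost is $1/L$.

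The messages are the nodes, the levels and the default. By Lemma 5(c), their number $M$ satisfies $\ln M=O(rL\ln(\mathrm e\Delta))$. Since $1/L\le\eta/2$, Lemma 3 gives excess risk at most $\eta$ for some
$$k=O\big(\eta^{-2}rL\ln(\mathrm e\Delta)\big)=O\big(\eta^{-5}(K/\Delta)\ln(\mathrm e\Delta)\big).\qquad■$$

### D.5. Proof of Theorem 3(ii)

Draw $t=(t_0,\dots,t_L)$ and $W$ independently. Put $u_i=(i,W(i))$ and $z_i=(u_i,t_0(u_i),\dots,t_L(u_i))$. For each fixed $t$, Proposition 3 shows that $\Gamma$ is a strong dependence graph of $S$. The key $t$ has cost $0$ and covers every such example, so $\mathrm{opt}(\bar D)=0$.

Condition on $W$. The observed identifiers form a configuration, so they contain no inconsistent set. For each $j\ge1$, the observed values of $t_j$ are therefore independent of $(t_0,\dots,t_{j-1})$. Applying this for $j=L,\dots,1$ shows that they are jointly independent of $t_0$. Consequently, given $S$, the value $t_0(u)$ is uniform on $[q]$ for every unobserved identifier $u$.

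Draw $h$ from the learner's posterior. A fresh example from $\bar D$ has identifier $u'=(i,W'(i))$, where $i$ is uniform and $W'$ is an independent copy of $W$.

- If $h=(p,v)$, it covers this example with probability at most $|C_p|/K+1/q$. Indeed, for $i\in U_p$ the tag at node $p$ is fresh.
- If $h$ is a key, it covers this example with probability at most $2/q$. Indeed, $u'$ was observed with probability at most $1/q$, and otherwise $h$ must guess $t_0(u')$.

By (9), the expected loss, averaged over $t$, is at least $\rho-\eta/2-2/q\ge\rho-\eta$. Some fixed $t$ attains this bound. ■

## E. Proof of the Bounds on the Effective Sample Size

For the lower bound on $k_\varepsilon$ in Theorem 4, delete a fraction $x\le\varepsilon/2$ of the vertices so that the maximum degree becomes $\Delta_{\varepsilon/2}$. Let $\bar D'$ be the average of the remaining marginals. Put $w=\lceil\log_8(24/\varepsilon)\rceil$. Theorem 1 applies to the remaining examples whenever
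$$k\le\frac K{2\cdot10^4\,w(\Delta_{\varepsilon/2}+1)}.$$
With $b=\varepsilon/24$, it gives expected excess risk at most $\varepsilon/2$ on $\bar D'$. Since $(1-x)\mathrm{opt}(\bar D')\le\mathrm{opt}(\bar D)$, the expected excess risk on $\bar D$ is at most $\varepsilon/2+x\le\varepsilon$.

For the upper bound, put $\Delta=\Delta_{4\varepsilon}$. Take an edge-maximal spanning subgraph $\Gamma'$ of maximum degree at most $\Delta$. Call a vertex saturated if its degree in $\Gamma'$ is $\Delta$. By maximality, every edge of $\Gamma$ between unsaturated vertices belongs to $\Gamma'$. Deleting the saturated vertices from $\Gamma$ therefore leaves maximum degree below $\Delta$. So more than $4\varepsilon K$ vertices are saturated, and $\Gamma'$ has more than $2\varepsilon K\Delta$ edges.

Apply Theorem 3 to $\Gamma'$ with $\eta=\varepsilon/24$. Adding edges preserves a strong dependence graph, so the hard sample also has dependence graph $\Gamma$. Every learner has worst-case excess risk at least $2\varepsilon-\eta>\varepsilon$. The problem remains $(k,0,\eta)$-learnable for all larger $k$, so the bound on $k_\varepsilon$ follows.

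For a $\Delta$-regular graph, apply Theorems 1 and 3 directly, with $\rho=1/2$. ■
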